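# Real Log Canonical Thresholds of Multinomial Mixtures with Few Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian free energy of a multinomial mixture is governed by its real log canonical threshold. We determine this threshold for a model with $H$ components, $L$ categories, $M$ trials and a Dirichlet prior on the mixing ratio, when the $r$ true components are linearly independent. For $M=2$ and $M\ge4$ we obtain the threshold and its multiplicity for all $L$ and $H$. For $M=3$, the main case, we obtain the threshold for all but finitely many pairs $(L,H)$ for each $r$. The critical Dirichlet hyperparameter is $(L-r)/2$ for two trials and $(L-1)/2$ for four or more. For three trials it decreases from the second value towards the first as $H$ grows, through up to four explicit regimes.

***Keywords***: free energy, multinomial mixtures, real log canonical thresholds, symmetric tensors, phase transition

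## 1 Introduction

A multinomial mixture describes count data that come from several unobserved groups. In document clustering, the $L$ categories are words, the components are topics, and the number $M$ of trials is the length of a document. The number of topics is unknown, so the model usually has redundant components and is singular. Its free energy then grows as $nS+\lambda\log n$, where $\lambda$ is a real log canonical threshold (RLCT) [2]. The same constant governs the generalization error and is the input of the criterion sBIC [8].

Watanabe and Watanabe [1] found $\lambda$ for two model components and one true component, and asked for its value for general numbers of components. Their value does not depend on $M$. With several true components it does. The data reveal only the moments of the mixing measure up to order $M$, and for short documents many mixing measures can give the true distribution.

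In this paper we treat linearly independent true components, which is the generic case whenever there are at least as many words as topics. No relation between $M$ and the number of components is assumed. The hard case is $M=3$, the setting of tensor methods for topic models [10]. There the RLCT is that of an overparametrized third-order tensor decomposition with positive weights. Although the true mixture is identifiable, the usual rule that redundant components are emptied for $\alpha<(L-1)/2$ turns out to fail once their number exceeds $L-2$.

Sections 2 and 3 describe Bayes estimation and the model. Section 4 reviews earlier results. The main theorem is stated in Section 5 and proved in Section 6. Section 7 treats the phase transition, and Section 8 concludes.

## 2 Bayes estimation

Let $X_1,\dots,X_n$ be independent with **true distribution** $q$, which is positive on a finite set. For a **model** $p_w(x)=p(x|w)$ and a **prior** $\varphi$, the **marginal likelihood** and the **free energy** are
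$$Z_n=\int\prod_{i=1}^np(X_i|w)\,\varphi(w)\,dw,\qquad F_n=-\log Z_n .$$
Let $S$ be the entropy of $q$ and let $S_n=-n^{-1}\sum_i\log q(X_i)$. The **generalization error** $G_n$ is the Kullback–Leibler divergence from $q$ to the predictive distribution. It satisfies $\mathbb E[G_n]=\mathbb E[F_{n+1}]-\mathbb E[F_n]-S$.

Put $K(w)=\mathrm{KL}(q\|p_w)$ and $\zeta(z)=\int K(w)^z\varphi(w)\,dw$, integrated over a small neighborhood of $\{K=0\}$. The largest pole of $\zeta$ is $-\lambda$ and its order is $m$. These numbers are the **RLCT** and the **multiplicity**. We have (see Lemma 6.1)
$$\mathbb E[F_n]-nS=\sum_{j<n}\mathbb E[G_j]=\lambda\log n-(m-1)\log\log n+O(1).$$

## 3 Multinomial Mixtures

Let $L,M\ge2$ and let $B$ be the probability simplex in $\mathbb R^L$. For $b\in B$ and nonnegative integers $x_\ell$ with sum $M$, the multinomial distribution is $\mathrm{Mul}_L(x|b)=M!\prod_\ell b_\ell^{x_\ell}/x_\ell!$. The model and the true distribution are
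$$p(x|w)=\sum_{h=1}^Ha_h\mathrm{Mul}_L(x|b_h),\qquad q(x)=\sum_{i=1}^ra_i^*\mathrm{Mul}_L(x|b_i^*).$$
We assume that all $a_i^*$ and all entries of the $b_i^*$ are positive, and that **$b_1^*,\dots,b_r^*$ are linearly independent**.

The prior is $\prod_ha_h^{\alpha-1}$, with $\alpha>0$, times a smooth positive function on the closed parameter set. Thus $\alpha=1$ corresponds to a positive bounded prior. Throughout,
$$k=H-r\ge1,\qquad s=L-r,\qquad d=r-1 .$$

## 4 Previous Studies

The following theorem extends a result of Matsuda and Watanabe [4] for $L=3$.

**Theorem 4.1 (two components [1]).** If $H=2$ and $r=1$, then
$$\lambda=\frac{L-1}2+\min\Big(\frac\alpha2,\frac{L-1}4\Big).$$
The multiplicity is $2$ if $\alpha=(L-1)/2$, and $1$ otherwise.

Yamazaki and Kaji [5] bounded the RLCT of Bernoulli mixtures, with equality for one redundant component. Sato and Watanabe [6] treated Poisson mixtures. Rousseau and Mengersen [7] showed, under a strong identifiability assumption, that redundant components are emptied when $\alpha$ is less than half the dimension of a component. The role of the number of trials in identifiability is described by the next result.

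**Theorem 4.2 (Vandermeulen and Scott [9]).** Let the true components be linearly independent. If $M\ge3$, no other mixing measure with at most $r$ atoms gives $q$. If $M\ge4$, no other finitely supported mixing measure gives $q$. Neither bound on $M$ can be lowered in general.

Exact RLCTs are known for some quadratic factorizations, including factor analysis [12] and real symmetric matrix factorization [13]. These are the closest results to our case $M=2$. For third-order tensor decomposition, Yoshida and Watanabe [11] obtained an upper bound.

## 5 Main Theorem

Put $\Psi=0$ if $r=1$. For $r\ge2$ put
$$\Psi=\begin{cases}
\dfrac{kd}2&\text{(I) } k\le s+d-1,\\[2mm]
\dfrac{kd}3+\dfrac{sd}6+\dfrac13\dbinom d2&\text{(II) } s+d-1\le k\le s+\binom d2,\\[2mm]
\dfrac{kd}4+\dfrac{sd}4+\dfrac12\dbinom d2+\dfrac14\dbinom d3&\text{(III) } s+\binom d2\le k\le sd+\binom d2,\\[2mm]
\dfrac{sdr}4+\dbinom r3&\text{(IV) } sd+\binom d2\le k .
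\end{cases}$$
As a function of $k$, this is continuous with slopes $d/2,\ d/3,\ d/4,\ 0$.

**Theorem 5.1 (Main Theorem).** The RLCT is
$$\lambda=\frac{d_*}2+\frac{H-r}2\min(\alpha,\alpha_c),\tag{5.1}$$
where $d_*$ and $\alpha_c$ are as follows.

1. If $M=2$, then $d_*=rL-1-\binom r2$ and $\alpha_c=(L-r)/2$.
2. If $M\ge4$, then $d_*=rL-1$ and $\alpha_c=(L-1)/2$.
3. If $M=3$, then $d_*=rL-1$ and
$$\alpha_c=\frac{L-r}2+\frac{\Psi}{H-r},$$
provided that $\max(L,H)\ge N_0(r)$, a constant depending only on $r$. This proviso is unnecessary if $r\le2$, if $kd\le s$, or if $\alpha\le s/2$.

In cases 1 and 2, the multiplicity is $H-r+1$ if $\alpha=\alpha_c$, and $1$ otherwise.

## 6 Proof of the Main Theorem

Cases 1 and 2 follow from a short positivity argument. For $M=3$ we integrate out the directions transverse to the true components, which produces a negative power of a Gram determinant. We show that this weight penalizes every configuration that does not fill a coordinate box. On coordinate boxes, the cubic equations can be handled by Fourier analysis.

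### 6.1 Properties of the RLCTs and the multiplicities

Let $\varepsilon>0$ be small. We use these conventions.

- Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c_0,c_1,C_0$, may depend on the model. They do not depend on $\varepsilon$ or on the boxes and matrices introduced below.
- **The positive exponents $c$ and $C$ depend only on $r$.** They may change from line to line.
- $X\lessapprox Y$ means $X\lesssim Y(\log(1/\varepsilon))^{O(1)}$.
- Symmetric matrices are compared as quadratic forms.

Let $V(\varepsilon)$ be the prior mass of $\{|p_w-q|\le\varepsilon\}$. Near its zeros, $K\asymp|p_w-q|^2$. The volume characterization of the RLCT [2, 3] therefore gives $V(\varepsilon)\asymp\varepsilon^{2\lambda}(\log(1/\varepsilon))^{m-1}$.

**Lemma 6.1.** The difference $F_n-nS_n-\lambda\log n+(m-1)\log\log n$ is bounded in $L^1$.

*Proof.* Let $\hat q$ be the empirical distribution and $\chi=n|\hat q-q|^2$, so that $\mathbb E\chi\le1$. Then
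$$Z_ne^{nS_n}=e^{n\mathrm{KL}(\hat q\|q)}\int e^{-n\mathrm{KL}(\hat q\|p_w)}\varphi\,dw,\qquad 0\le n\mathrm{KL}(\hat q\|q)\lesssim\chi .$$
Pinsker's inequality gives $n\mathrm{KL}(\hat q\|p_w)\ge n|p_w-q|^2/4-\chi/2$. If $|p_w-q|\le n^{-1/2}$ and $n$ is large, then $n\mathrm{KL}(\hat q\|p_w)\lesssim1+\chi$. Hence $|F_n-nS_n+\log V(n^{-1/2})|\lesssim1+\chi$. ∎

From now on the weights range freely over $(0,2]^H$. Put $\mu=\sum a_h\delta_{b_h}$ and $\mu^*=\sum a_i^*\delta_{b_i^*}$. Let $U_\alpha(\varepsilon)$ be the measure, under $\prod a_h^{\alpha-1}da_h\,db_h$, of the event
$$|\mu(b^{\otimes M})-\mu^*(b^{\otimes M})|\le\varepsilon.\tag{6.1}$$
Since $\sum_\ell b_\ell=1$, this event forces all moments of order at most $M$, including the total mass, to agree within $O(\varepsilon)$. Separating the total mass gives
$$U_\alpha(\varepsilon)\asymp\varepsilon^{2\lambda+1}(\log(1/\varepsilon))^{m-1}.\tag{6.2}$$
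In particular, multiplying $\varepsilon$ by a constant is harmless.

We shall use three classical inequalities.

**(R)** Let $f$ be a polynomial of degree at most $e$. If $R$ has relative volume $\theta>0$ in a convex body $\mathcal E\subset\mathbb R^j$, then $\sup_{\mathcal E}|f|\le(4j/\theta)^e\sup_R|f|$ [14].

**(V)** Let $f$ be a real cubic form with coefficient norm $|f|$. If $R\subset[-2,2]^r$ meets each line in boundedly many intervals, then $|\int_Re^{\mathrm if}|\lesssim(1+|f|)^{-1/3}$. This is van der Corput's lemma [15, Ch. VIII], applied along a unit direction $e$ with $|f(e)|\gtrsim|f|$.

**(E)** A finite positive measure $\nu$ on $\mathbb R^N$ gives every cube of side $2\varepsilon$ mass $\lesssim\varepsilon^N\int_{|\xi|_\infty\le1/\varepsilon}|\hat\nu(\xi)|\,d\xi$ [16].

### 6.2 Properties of a general number of trials

Choose linear coordinates $b=(z,y)\in\mathbb R^r\times\mathbb R^s$ with $b_i^*=(e_i,0)$ and $\sum_\ell b_\ell=\sum_iz_i$.

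**Lemma 6.2.** On (6.1), some $r$ components satisfy $\prod a_h\cdot\det(z_h)^2\ge c_0$. Call them a *frame*. With the other components fixed, the frames satisfying (6.1) have measure $\lesssim\varepsilon^{d_*+1}$.

*Proof.* Apply the Cauchy–Binet formula to $\mu(zz^T)=\mathrm{diag}(a^*)+O(\varepsilon)$ to find a frame. Put $v_h=a_h^{1/M}b_h$. The map $(v_h)\mapsto\sum v_h^{\otimes M}$ has constant rank on linearly independent $r$-tuples, since $GL_L$ is transitive on them. At the coordinate vectors, the image of its differential is spanned by the symmetric products $e_i^{M-1}e_j$ with $i\le r$ and $j\le L$. The rank is therefore $d_*+1$. Frames form a compact set on which the prior density is bounded, so the constant rank theorem gives the estimate. ∎

Define
$$\omega_j=\int_0^1a^{\alpha-1}\min(1,\varepsilon/a)^{j/2}\,da .$$
This has order $\varepsilon^{\min(\alpha,j/2)}$, with an extra factor $\log(1/\varepsilon)$ exactly when $\alpha=j/2$.

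**Lemma 6.3.** For every $M\ge2$,
$$\varepsilon^{rL}\omega_{L-1}^k\lesssim U_\alpha(\varepsilon)\lesssim\varepsilon^{d_*+1}\omega_s^k .$$
The upper bound gives the exact order if $M=2$. The lower bound gives the exact order if $M\ge4$.

*Proof.* On (6.1) we have $\mu(|y|^2)\lesssim\varepsilon$. Each component outside a frame thus lies in $\{a|y|^2\lesssim\varepsilon\}$, which has measure $\asymp\omega_s$. Lemma 6.2 gives the upper bound.

If $M\ge4$, use instead the quartic $|y|^2+\sum_{i<j}z_i^2z_j^2$. On $B$ it is comparable to the squared distance to $\{b_1^*,\dots,b_r^*\}$. This replaces $\omega_s$ by $\omega_{L-1}$.

For the lower bound, choose $k$ components with $a_h\le c_0$ and $a_h|b_h-b_1^*|^2\le\varepsilon$. Choose one more so that the sum of $a_hb_h$ over these $k+1$ components is within $\varepsilon$ of $a_1^*b_1^*$. It lies within $O(\varepsilon^{1/2})$ of $b_1^*$. Choose the rest within $\varepsilon$ of the other true components and weights. These choices have measure $\asymp\varepsilon^{rL}\omega_{L-1}^k$, and Taylor expansion at $b_1^*$ shows that the moment errors are $O(\varepsilon)$.

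If $M=2$, choose any $k$ components with $a_h\le c_0$ and $a_h|y_h|^2\le\varepsilon$, and subtract their second moments from $\mu^*(bb^T)$. The remainder has $zz$ block near $\mathrm{diag}(a^*)$, $zy$ block $O(\varepsilon^{1/2})$ and $yy$ block $O(\varepsilon)$. Its Schur complement is $O(\varepsilon)$. It is thus within $O(\varepsilon)$ of a positive semidefinite matrix of rank $r$ near $\mu^*(bb^T)$. The map in Lemma 6.2 is a submersion onto these matrices, so the suitable frames have measure $\gtrsim\varepsilon^{d_*+1}$. ∎

### 6.3 The restriction to the span of the true components

Until Section 6.7, let $M=3$ and $r\ge2$. Let $\mathcal Z$ be the projection of $B$ to the $z$ coordinates, and let $\nu_\gamma=a^{\gamma-1}da\,dz$ on $(0,2]\times\mathcal Z$.

There are $N=r^2+\binom r3$ cubic monomials $f(z)$. Let $E$ be the event that $|\mu(f)-\mu^*(f)|\le\varepsilon$ for all of them. For real $\gamma>0$ and $s\ge0$, define
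$$\phi=\sqrt a\,(z_iz_j)_{i<j},\qquad Q=\sum_h\phi_h\phi_h^T,\qquad J(\gamma,s)=\int_E\det(I+Q/\varepsilon)^{-s/2}\,d\nu_\gamma^{\otimes H}.$$
Lemma 6.2 also applies to $E$, with the bound $\varepsilon^{r^2}$.

**Lemma 6.4.** If $\alpha>s/2$, then, up to multiplying $\varepsilon$ by a constant,
$$U_\alpha(\varepsilon)\lesssim\varepsilon^{sr+sk/2}J(\alpha-s/2,s).$$
The reverse inequality holds, for every $\alpha$, if $J$ is restricted to configurations with all $a_h\ge c_0$ and all $z_h$ sufficiently near $\{e_1,\dots,e_r\}$.

*Proof.* The functions $z_i$ and $z_iz_j$ ($i<j$) form a basis of the polynomials of degree at most two on $\sum z_i=1$. Let $\hat Q$ be their Gram matrix under $\mu$. On $E$, its linear block is $\mathrm{diag}(a^*)+O(\varepsilon)$ and its off-diagonal block is $O(\varepsilon)$. Hence
$$\det(I+\hat Q/\varepsilon)\asymp\varepsilon^{-r}\det(I+Q/\varepsilon).$$
The moments involving $y$ are all $O(\varepsilon)$ exactly when each coordinate $y_\ell$ satisfies $\mu(y_\ell^2)\lesssim\varepsilon$ and $|\mu(y_\ell f)|\lesssim\varepsilon$ for every basis function $f$. In the variables $(\sqrt{a_h}\,y_{h\ell})_h$, this region is comparable to an ellipsoid of volume $\asymp\varepsilon^{H/2}\det(I+\hat Q/\varepsilon)^{-1/2}$. Multiply over the $s$ coordinates and include the Jacobian $\prod a_h^{-s/2}$.

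Under the stated restriction, all these values of $y$ give points of $B$. This proves the reverse inequality. ∎

We now use the coordinates $v=a^{1/3}z$, which range over a bounded convex set $\Omega\subset\mathbb R^r$. The cubic moments become $\sum_hv_h^{\otimes3}$, and
$$\sum_iv_i\asymp|v|,\qquad d\nu_\gamma\asymp|v|^{3\gamma-r}dv,\qquad\phi_{ij}=v_iv_j\Big(\sum_lv_l\Big)^{-1/2}.$$

### 6.4 Properties of the Gram matrices

Lower bounds for Gram determinants in terms of volume are familiar in harmonic analysis; see [18]. For square-free quadrics, scaling suggests the exponent $2d$. We need a strict improvement away from the coordinate hyperplanes.

**Lemma 6.5.** Let $u$ be uniform on a set $R\subset[1,2]^r$ of volume $\theta>0$. The Gram matrix $\Gamma$ of $(u_iu_j)_{i<j}$ satisfies $\det\Gamma\gtrsim\theta^{2d-c}$, uniformly in $R$.

*Proof.* Let $h_j\ge0$ be the expected relative entropy of the law of $u_j$ given $u_{<j}$, with respect to Lebesgue measure on $[1,2]$. Put $\eta_j=h_1+\dots+h_j$, so that $\eta_r=\log(1/\theta)$.

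Fix $0<\beta<1$. The entropy inequality $\mathbb Eg\le\mathrm{KL}+\log\int e^g$ gives
$$\mathbb E\log|u_j-g(u_{<j})|\ge-h_j/\beta-O(1),\qquad\mathbb E\log|f(u_{<j})|\ge-4\eta_{j-1}-O(1).\tag{6.3}$$
Here $g$ is any function, and $f$ is any polynomial of degree at most three with coefficient norm one. The second bound uses $\int|f|^{-1/4}\lesssim1$, which follows from (R).

For a linear form $f$ in $u_{<j}$, put $\Gamma_j(f)=\min_g\mathbb E(u_jf-g)^2$, where $g$ runs over square-free quadratic forms in $u_{<j}$. These are successive Schur complements, so $\det\Gamma=\prod_{j=2}^r\det\Gamma_j$. By Jensen's inequality and (6.3),
$$\log\Gamma_j(f)\ge2\mathbb E\log|f|-2h_j/\beta-O(1).\tag{6.4}$$
Apply this to the Gram–Schmidt basis $f=u_i+(\text{a linear form in }u_{<i})$. We obtain
$$\log\det\Gamma_j\ge-\frac2\beta\sum_{i<j}(h_i+h_j)-O(1).\tag{6.5}$$
The right sides sum to $-2d\eta_r/\beta-O(1)$. We shall improve one of them.

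For $j=2$ we have $\Gamma_2\ge1$, an improvement of at least $\eta_2$.

For $j\ge3$, let $\delta^2$ be the largest eigenvalue of $\Gamma_j$. There are square-free quadrics $g_i$ with $\|u_ju_i-g_i\|_2\le\delta$ for all $i<j$. Then $\|u_lg_i-u_ig_l\|_2\le4\delta$. By (6.3), the coefficients of these cubics are $O(\delta e^{4\eta_{j-1}})$.

The linear map $(g_i)\mapsto(u_lg_i-u_ig_l)_{i,l<j}$ is injective. Indeed, an element of its kernel has $g_i=u_if$ for a common linear form $f$ in $u_{<j}$, and square-freeness forces $f=0$. The coefficients of the $g_i$ therefore obey the same bound. Since $u_ju_i\ge1$, we get $\delta\gtrsim e^{-4\eta_{j-1}}$.

By (6.3) and (6.4), every eigenvalue of $\Gamma_j$ is $\gtrsim e^{-2h_j/\beta-8\eta_{j-1}}$. Thus (6.5) improves by at least $2h_j-8r\eta_{j-1}$. This is at least $\eta_j$ whenever $\eta_j\ge(8r+2)\eta_{j-1}$.

Take the largest $j\ge3$ with this property, or $j=2$ if there is none. Then $\eta_j\ge(8r+2)^{-r}\eta_r$. Choosing $\beta$ close enough to $1$ proves the lemma. ∎

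We next discretize the Gram matrices. Choose a maximal family $\mathcal A$ of matrices $Q+\varepsilon I$ arising from configurations in $E$, no two of which satisfy $A/2\le A'\le2A$. For every configuration in $E$, the matrix $Q+\varepsilon I$ is within a factor $2$ of some $A\in\mathcal A$. All its components then lie in
$$R_A=\{v\in\Omega:\phi\phi^T\le2A\}.$$
For every positive definite $D$ and every $\Lambda\ge1$,
$$\#\{A\in\mathcal A:\Lambda^{-1}D\le A\le\Lambda D\}\lesssim\Lambda^C.\tag{6.6}$$
Indeed, after a congruence taking $D$ to $I$, these matrices have norm at most $\Lambda$ and are $1/(2\Lambda)$-separated.

A *box* is a set $\mathsf B=\{t_i\le\pm v_i\le2t_i\ \text{for all }i\}$, with fixed signs and with each $t_i$ a power of $2$. Put
$$t_*=\max_it_i,\qquad\tau_{ij}=t_it_jt_*^{-1/2},\qquad D=\mathrm{diag}(\tau_{ij}^2+\varepsilon),\qquad\pi_\gamma=t_*^{3\gamma-r}\prod_it_i .$$
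On $\mathsf B\cap\Omega$ we have $|\phi_{ij}|\asymp\tau_{ij}$, and $\nu_\gamma$ is comparable to $\pi_\gamma$ times the uniform probability on $\mathsf B$.

Let $\theta$ be the relative volume of $R_A\cap\mathsf B$ in $\mathsf B$. We consider only pairs $(\mathsf B,A)$ with $\theta>0$. Their mismatch is the least $\Delta\ge1$ such that
$$\theta\ge\Delta^{-1},\qquad\Delta^{-1}D\le A\le\Delta D,\qquad\varepsilon\le\Delta t_*t_i^2\ \text{ for all }i.\tag{6.7}$$
Define $\Xi_1$ and $\Xi_2$ by
$$\frac{\theta\pi_{d/2}}{\det(A/\varepsilon)^{1/2}}=\frac{\varepsilon^{d/2}}{\Xi_1},\qquad\frac{(\theta\pi_{r/4})^d}{\det(A/\varepsilon)^{1/2}}=\frac{\varepsilon^{dr/4}}{\Xi_2}.\tag{6.8}$$

**Lemma 6.6.** $\Delta\lesssim\Xi_1^C$ and $\Delta\lesssim\Xi_2^C$.

*Proof for $\Xi_2$.* Put $D_0=\mathrm{diag}(\tau_{ij}^2)$ and $\tilde A=D_0^{-1/2}AD_0^{-1/2}$. Since $\pi_{r/4}^d=\prod_{i<j}\tau_{ij}$, we have $\Xi_2^2=\theta^{-2d}\det\tilde A$.

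Average $\phi\phi^T\le2A$ over $R_A\cap\mathsf B$. Up to changes of signs, this gives $\tilde A\gtrsim\Gamma$, with $\Gamma$ as in Lemma 6.5. Hence $\Xi_2^2\gtrsim\theta^{-c}$.

Since $\Gamma\lesssim I$, the determinant bound also gives $\tilde A\gtrsim\theta^{2d}I$. Together with $\det\tilde A\le\Xi_2^2$, this yields $\Xi_2^{-C}D_0\lesssim A\lesssim\Xi_2^CD_0$. Finally, $A\ge\varepsilon I$ implies $\varepsilon\lesssim\Xi_2^C\tau_{ij}^2\le\Xi_2^Ct_*t_i^2$. All of (6.7) follows.

*Proof for $\Xi=\Xi_1$.* Assume $t_1=t_*$. Call the pairs $1j$ *central* and the other pairs *outer*. Let $A_c$, $A_{co}$, $A_o$ be the corresponding blocks, and let $A'=A_o-A_{co}^TA_c^{-1}A_{co}\ge\varepsilon I$. Then $\pi_{d/2}=\prod_j\tau_{1j}$ and
$$\Xi^2=\frac{\det A_c}{\theta^2\prod_j\tau_{1j}^2}\cdot\det(A'/\varepsilon).\tag{6.9}$$

*Step 1: the outer block is small.* Let $R'$ be the image of $R_A\cap\mathsf B$ under $u=(v_j/v_1)_{j\ge2}$. Its volume is $\gtrsim\theta t_1^{-3d/2}\prod_j\tau_{1j}$. We have $\phi_{1j}=gu_j$ and $\phi_{jl}=gu_ju_l$, with $g\asymp t_1^{3/2}$. Thus $R'$ lies in the ellipsoid
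$$\mathcal E=\{u:t_1^3uu^T\le C_0A_c\},\qquad\operatorname{vol}\mathcal E\asymp t_1^{-3d/2}(\det A_c)^{1/2}.$$
Both factors in (6.9) are therefore $\gtrsim1$. Consequently $R'$ has relative volume $\gtrsim\Xi^{-1}$ in $\mathcal E$, and $A'\lesssim\Xi^2\varepsilon I$.

Let $\xi$ be a unit vector indexed by outer pairs, and put $f=A_c^{-1}A_{co}\xi$. On $R'$,
$$\Big|\sum\xi_{jl}u_ju_l-f\cdot u\Big|^2\lesssim t_1^{-3}\,\xi^TA'\xi\lesssim t_1^{-3}\Xi^2\varepsilon .$$
By (R), this holds on $\mathcal E$ with $\Xi^6$ in place of $\Xi^2$. Taking the odd part in $u$ gives $f^TA_cf\lesssim\Xi^6\varepsilon$. Since $\xi^TA_o\xi=f^TA_cf+\xi^TA'\xi$, we conclude that
$$A_o\lesssim\delta I,\qquad\delta=\Xi^6\varepsilon .$$

*Step 2: the central block is nearly diagonal.* Write $A=Q+\varepsilon I$ for a configuration $\mu$ in $E$, and put $g_j=A_{1j,1j}\ge\varepsilon$. For distinct $j,l\ge2$, multiplication by $\sum_iz_i=1$ gives
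$$O(\varepsilon)=\mu(z_1z_jz_l)=Q_{1j,1l}+Q_{1j,jl}+\sum_{i\ne1,j}Q_{1l,ij}.$$
By Cauchy–Schwarz and Step 1, $|A_{1j,1l}|\lesssim\delta^{1/2}(g_j^{1/2}+g_l^{1/2})$. For large $C_0$, diagonal dominance now gives
$$\tfrac12\mathrm{diag}(g_j+C_0\delta)\le A_c+C_0\delta I\lesssim\Xi^6A_c .$$
Hence $\det A_c\gtrsim\Xi^{-6d}\prod_jg_j$.

*Step 3: conclusion.* Since $R_A$ meets $\mathsf B$, each diagonal entry of $A$ is $\gtrsim$ the corresponding entry of $D$. By (6.9) and Step 2,
$$\theta^{-2}\prod_j(g_j/\tau_{1j}^2)\lesssim\Xi^C .$$
Each factor is $\gtrsim1$. Therefore $\theta^{-1}\lesssim\Xi^C$ and $\varepsilon\le g_j\lesssim\Xi^Ct_1t_j^2$. With Step 1, this gives $A\lesssim\Xi^CD$. Also $\det A\ge\varepsilon^{\binom d2}\det A_c\gtrsim\Xi^{-C}\det D$. The last two bounds imply $A\gtrsim\Xi^{-C}D$. ∎

### 6.5 Upper bounds for three trials

The next lemma combines Fourier decay with Hölder's inequality, as is done for the singular integral of Tarry's problem [17]. Put
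$$k'=3N+3,\qquad P_{\mathsf B}=\prod_{i<j<l}\min\Big(1,\frac{\varepsilon}{t_it_jt_l}\Big).$$
For large $C_0$, the configurations with some $|v_{hi}|<\varepsilon^{C_0}$ have measure below any prescribed power of $\varepsilon$. We discard them. Only $O((\log(1/\varepsilon))^r)$ boxes remain.

**Lemma 6.7.** If $k\ge k'$, the remaining part of $E\cap R_A^H$ has $\nu_\gamma^{\otimes H}$-measure
$$\lessapprox\varepsilon^{r^2}\sum_{\mathsf B}\Delta^C(\theta\pi_\gamma)^kP_{\mathsf B}.$$

*Proof.* Put $\rho_{ij}=A_{ij,ij}^{1/2}$ and $\mathcal S=\{i:\rho_{ij}\le c_0\text{ for all }j\ne i\}$. On $E$ we have $\sum_hv_{hi}^3=a_i^*+O(\varepsilon)$. So for each $i$ some component has $v_i\ge c_1$, and hence $|v_j|\lesssim\rho_{ij}$ for $j\ne i$. For small $c_0$, these components are distinct for distinct $i\in\mathcal S$. Fix their labels.

For $i\in\mathcal S$, parametrize the selected component by $v_i=u_i^{1/3}$ and $v_j=\rho_{ij}u_ju_i^{-2/3}$. Its measure is bounded by $\prod_j\rho_{ij}$ times a fixed smooth density in $u$, with compact support in $\{u_i>0\}$. Let $I_i(\xi)$ be the integral of $e^{\mathrm i\xi(v)}$ against this majorant, where $\xi$ is a cubic form.

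Assign each other component to a box. Majorize its measure by a constant times $\pi_\gamma$ times the uniform probability on $\mathsf B$, restricted to $R_A$. Define $I_{\mathsf B}(\xi)$ in the same way. By (E) and Hölder's inequality, the required measure is
$$\lessapprox\sum_{\mathsf B}\varepsilon^N\int_{|\xi|_\infty\le1/\varepsilon}|I_{\mathsf B}(\xi)|^{H-|\mathcal S|}\prod_{i\in\mathcal S}|I_i(\xi)|\,d\xi.\tag{6.10}$$

Fix $\mathsf B$. For each cubic monomial put $\sigma_{ijl}=t_it_jt_l+\varepsilon$, and let $\|\xi\|=\max\sigma_{ijl}|\xi_{ijl}|$. The set $R_A$ is cut from a convex set by one quartic inequality. Thus (V) gives, on the domain of integration,
$$|I_{\mathsf B}(\xi)|\lesssim\pi_\gamma\min\big(\theta,(1+\|\xi\|)^{-1/3}\big).\tag{6.11}$$

By (6.7), $\rho_{ij}\le\Delta^{1/2}(\tau_{ij}+\varepsilon^{1/2})$ and $\varepsilon^{1/2}\le(\Delta t_*)^{1/2}t_l$ for every $l$. For indices $j,l,n$ different from $i$, it follows that
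$$\rho_{ij}\rho_{il}\lesssim\Delta^C\sigma_{ijl},\qquad\rho_{ij}\rho_{il}\rho_{in}\lesssim\Delta^C\sigma_{jln}.$$
The phase of $I_i$ is therefore $\eta_i\cdot u$ plus a function whose derivatives are $O(\Delta^C\|\xi\|)$. Here $\eta_i$ has entries $\xi_{iii}$ and $\rho_{ij}\xi_{iij}$. On $\{\|\xi\|\le\Lambda\}$, with $\Lambda\ge1$, integration by parts gives
$$|I_i(\xi)|\lesssim\Big(\prod_{j\ne i}\rho_{ij}\Big)\Big(1+\frac{|\eta_i|}{\Delta^C\Lambda}\Big)^{-r-1}.$$
Integrate first over the coefficients $\xi_{iij}$ with $i\in\mathcal S$ and $1\le j\le r$, and then over the others:
$$\int_{\|\xi\|\le\Lambda}\prod_{i\in\mathcal S}|I_i|\,d\xi\lesssim\Delta^C\Lambda^N\prod_{i<j<l}\sigma_{ijl}^{-1}\prod_{i\notin\mathcal S}\prod_{j=1}^r\sigma_{iij}^{-1}.$$

Use the decay in (6.11) for $k'$ factors and the bound $\theta$ for the rest. The sum over dyadic $\Lambda$ converges, and $\theta^{-k'}\le\Delta^C$. The term of $\mathsf B$ in (6.10) is thus
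$$\lesssim\varepsilon^{r^2}\Delta^C(\theta\pi_\gamma)^kP_{\mathsf B}\prod_{i\notin\mathcal S}\frac{\pi_\gamma}{\prod_j\sigma_{iij}}.$$
If $i\notin\mathcal S$, then $c_0^2<A_{ij,ij}\le2\Delta^2t_*t_i^2$ for some $j$. So $t_*\ge t_i\gtrsim\Delta^{-1}$, and each factor of the last product is at most $t_*^{3\gamma-r}t_i^{-2r}\lesssim\Delta^{3r}$. ∎

**Lemma 6.8.** Let $r\ge3$. There is $s_0=s_0(r)$ such that, if $\min(s,k-d+1)\ge s_0$, then
$$J(\Psi/k,s)\lessapprox\varepsilon^{r^2+\Psi}.\tag{6.12}$$

*Proof.* Every box satisfies
$$\pi_{d/2}^{\,d-1}P_{\mathsf B}\le\varepsilon^{\binom d2},\qquad\pi_{r/3}^{\binom d2}P_{\mathsf B}\le\varepsilon^{\binom r3},\qquad\pi_0\le1.\tag{6.13}$$
For the first, assume $t_1=t_*$ and use only the factors with $t_1t_jt_l=\tau_{1j}\tau_{1l}$. For the second, use all factors and $\pi_{r/3}=\prod t_i$.

Choose $s_1,s_2,k_1\ge0$ and $\chi\in[0,1]$ with
$$k=s_1+ds_2+\chi(d-1)+(1-\chi)\tbinom d2+k_1,$$
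subject to the following conditions.

| Range | Conditions |
|---|---|
| I | $\chi=1,\ s_2=k_1=0$ |
| II | $s_1=s,\ s_2=k_1=0$ |
| III | $s_1+s_2=s,\ \chi=k_1=0$ |
| IV | $s_2=s,\ \chi=s_1=0$ |

In each range $s_1+s_2=\min(s,k-d+1)$, and
$$\Psi=s_1\frac d2+s_2\frac{dr}4+\chi\binom d2+(1-\chi)\binom r3 .$$
Raise the identities (6.8) to the powers $s_1,s_2$ and the inequalities (6.13) to the powers $\chi,1-\chi,k_1$, and multiply. Use that $\log\pi_\gamma$ is affine in $\gamma$, that $\theta\le1$, and that $A\ge\varepsilon I$. With Lemma 6.6 we obtain
$$(\theta\pi_{\Psi/k})^k\det(A/\varepsilon)^{-s/2}P_{\mathsf B}\le\varepsilon^\Psi\,\Xi_1^{-s_1}\Xi_2^{-s_2}\lesssim\varepsilon^\Psi\Delta^{-cs_0}.$$
If $s_0\ge k'$, Lemma 6.7 now gives
$$J(\Psi/k,s)\lessapprox\varepsilon^{r^2+\Psi}\Big(1+\sum_{\mathsf B}\sum_A\Delta^{C-cs_0}\Big).$$
By (6.6), the inner sum is bounded once $s_0$ is large in terms of $r$. ∎

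Two further estimates cover the cases in which $k$ or $s$ is small.

**Lemma 6.9.** Estimate (6.12) holds if $kd\le s$. It also holds if $r=2$ and $s>0$.

*Proof.* In both cases $\Psi=\min(kd,s)/2$. Put $\gamma=\Psi/k\le d/2$, and consider the part of $E$ where $\Lambda\le1+\operatorname{tr}Q/\varepsilon<2\Lambda$. There $\det(I+Q/\varepsilon)\ge\Lambda$, and every component satisfies $a\min_i|z-e_i|^2\lesssim\Lambda\varepsilon$. This condition has $\nu_\gamma$-measure $\lessapprox(\Lambda\varepsilon)^\gamma$. By Lemma 6.2, the contribution to $J$ is $\lessapprox\varepsilon^{r^2+\Psi}\Lambda^{\Psi-s/2}$. Sum over the $O(\log(1/\varepsilon))$ dyadic values of $\Lambda$. ∎

**Lemma 6.10.** Let $r\ge3$ and $n_3=\binom r3$. If $k\ge k_0(r)$, then $J(n_3/k,0)\lessapprox\varepsilon^{r^2+n_3}$.

*Proof.* Put $\gamma=n_3/k$ and $T=\sum a_i^*e_i^{\otimes3}$. The cubic moments of frames form a compact subset $\mathcal O$ of the orbit $GL_r\cdot T$, a smooth manifold of codimension $n_3$. By Lemma 6.2, it suffices to show that
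$$\operatorname{dist}\Big(T-\sum_{h\le k}v_h^{\otimes3},\ \mathcal O\Big)\lesssim\varepsilon\tag{6.14}$$
has measure $\lessapprox\varepsilon^{n_3}$.

Fix dyadic sizes $a_1\ge\dots\ge a_k$ for the weights. There are polylogarithmically many choices. Each contributes $\lesssim P\prod a_h^\gamma$, where $P$ is the probability of (6.14) for independent $v_h$, uniform on centered cubes of side $\asymp a_h^{1/3}$. We claim that, for $0\le j\le k-k'$,
$$P\lesssim\Big(\frac{a_{j+1}}{a_1}\Big)^c\Big(\frac{a_{j+1}}{a_{j+k'}}\Big)^C\Big(\frac\varepsilon{a_{j+1}}\Big)^{n_3},\qquad c\le1.\tag{6.15}$$

The complex orbit of $T$ is smooth, locally closed and of positive codimension. So some real polynomial $F$, of degree depending only on $r$, vanishes on it and has $dF_T\ne0$. Let $j\ge1$. Cubes span the symmetric tensors, so $F(T-\sum_{h\le j}v_h^{\otimes3})$ has a nonzero cubic term in $v_1$. Its supremum over the cubes is therefore $\gtrsim a_1$. On (6.14) its value is $O(a_{j+1}+\varepsilon)$. By (R), this has probability $\lesssim((a_{j+1}+\varepsilon)/a_1)^c$. For $j=0$ that bound is trivial. If $a_{j+1}\le\varepsilon$, this already proves (6.15).

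Otherwise, condition on all components except $j+1,\dots,j+k'$. Enlarging their cubes to side $\asymp a_{j+1}^{1/3}$ costs a factor $(a_{j+1}/a_{j+k'})^C$. By (V), the sum of their moment tensors then has density $O(a_{j+1}^{-N})$, supported in a ball of radius $O(a_{j+1})$. In such a ball, the $O(\varepsilon)$-neighborhood of $\mathcal O$ has volume $O(\varepsilon^{n_3}a_{j+1}^{r^2})$. This proves (6.15).

Fix $c$ and $C$ as in (6.15), and put $x_h=\log(a_1/a_h)$. It remains to find $j$ with
$$(n_3-c)x_{j+1}+C(x_{j+k'}-x_{j+1})\le\gamma\sum_hx_h.\tag{6.16}$$
Let $\vartheta=1+c/(2C)$, and choose an integer $g\ge1$ with $\vartheta^{g-1}\ge2C$. If $k\ge2n_3gk'/c$, the right side of (6.16) is at least $(n_3-c/2)x_{gk'}$.

If some $j\in\{0,k',\dots,(g-1)k'\}$ has $x_{j+k'}\le\vartheta x_{j+1}$, that $j$ satisfies (6.16). Otherwise $x_{gk'}\ge2Cx_{k'}$, and $j=0$ satisfies it. ∎

### 6.6 Lower bounds for three trials

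For $0\le\kappa\le1/2$ define
$$\psi(\kappa)=kd\kappa+\tbinom d2(1-2\kappa)+\tbinom d3(1-3\kappa)_++s\Big[d\big(\tfrac12-\kappa\big)+\tbinom d2\big(\tfrac12-2\kappa\big)_+\Big].$$
The four expressions for $\Psi$ are $\psi(1/2)$, $\psi(1/3)$, $\psi(1/4)$ and $\psi(0)$.

**Lemma 6.11.** If $k+1\ge2^d$ and $0\le\kappa\le1/3$, then $U_\alpha(\varepsilon)\gtrsim\varepsilon^{rL+sk/2+\psi(\kappa)}$ for every $\alpha$.

*Proof.* Put $\delta=\min(c_0,\varepsilon^\kappa)$. Take $k+1$ components near $e_1$ and one component near each $e_j$ with $j\ge2$:
$$v_h=\beta_h^{1/3}\Big(e_1+\delta\sum_{j\ge2}u_{hj}e_j\Big),\qquad v^{(j)}=A_j^{1/3}\Big(e_j+\delta^2g_{j1}e_1+\delta^3\sum_{l\ne1,j}g_{jl}e_l\Big).$$
Divide the moment of each cubic monomial by $\delta^e$. Here $e=0$ for a pure cube, and otherwise $e$ is the degree in $v_2,\dots,v_r$. The rescaled moments are smooth at $\delta=0$, where the equations become
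$$\sum_h\beta_h=a_1^*,\qquad\sum_h\beta_h\prod_{j\in\mathcal J}u_{hj}=0\quad(\mathcal J\subset\{2,\dots,r\},\ 1\le|\mathcal J|\le3),$$
$$A_j=a_j^*,\qquad A_jg_{j1}+\sum_h\beta_hu_{hj}^2=0,\qquad A_jg_{jl}+\sum_h\beta_hu_{hj}^2u_{hl}=0 .$$

To solve them, let the $u_h$ run through all sign vectors, with repetitions, and give each sign vector total weight $2^{-d}a_1^*$. Then solve for $g$. Square-free monomials are linearly independent on $\{\pm1\}^d$, so the Jacobian in $(\beta,A,g)$ is surjective.

All the tolerances $\varepsilon/\delta^e$ are at most $1$. By the implicit function theorem, the rescaled equations hold within these tolerances on a bounded set of volume $\gtrsim\prod(\varepsilon/\delta^e)$, uniformly in small $\delta$.

The exponents $e$ sum to $d+2\binom d2+3\binom d3+d(3d-1)$. The Jacobian of the parametrization is $\asymp\delta^{d(k+1)+d(3d-1)}$. We have thus found a subset of $E$ of measure
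$$\gtrsim\varepsilon^N\delta^{kd-2\binom d2-3\binom d3}.$$
On it, Hadamard's inequality gives
$$\det(I+Q/\varepsilon)\lesssim(1+\delta^2/\varepsilon)^d(1+\delta^4/\varepsilon)^{\binom d2}.$$
Its contribution to $J$ is $\gtrsim\varepsilon^{r^2+\psi(\kappa)}$. The second part of Lemma 6.4 finishes the proof. ∎

### 6.7 Proof of the main theorem

*Proof of Theorem 5.1.* Lemma 6.3 and (6.2) prove cases 1 and 2, including the multiplicities. They also prove case 3 when $r=1$ or $\alpha\le s/2$, since the two exponents in Lemma 6.3 then agree. Let $M=3$ and $r\ge2$.

*Upper bound for $\lambda$.* Lemma 6.3 gives $2\lambda+1\le rL+k\min(\alpha,(L-1)/2)$, which suffices in range I. In the other ranges $k\ge s$. Hence $k+1\ge2^d$ if $N_0(r)$ is large, and this is automatic if $r=2$. Lemma 6.11 then adds the bound $2\lambda+1\le rL+k\alpha_c$.

*Lower bound for $\lambda$.* If $r=2$ and $s=0$, then $\alpha_c=0$ and Lemma 6.3 suffices. In all other cases we verify (6.12).

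Lemma 6.9 covers $r=2$ and $kd\le s$. Otherwise $k>s/d$, so $k$ is as large as we wish when $N_0(r)$ is large. If $s\ge s_0$, use Lemma 6.8. If $s<s_0$, then the whole interval $[0,s_0]$ lies in range IV, where $\Psi$ is affine in $s$. By Hölder's inequality, $\log J$ is convex in $(\gamma,s)$. So (6.12) follows by interpolating between Lemma 6.10 at $s=0$ and Lemma 6.8 at $s=s_0$.

Lemma 6.4 now gives
$$U_{\alpha_c}(\varepsilon)\lessapprox\varepsilon^{rL+k\alpha_c}.$$
For $\alpha\ge\alpha_c$, we have $U_\alpha\lesssim U_{\alpha_c}$. For $0<\alpha_0<\alpha<\alpha_c$, Hölder's inequality gives
$$U_\alpha\le U_{\alpha_0}^{1-\vartheta}U_{\alpha_c}^{\vartheta},\qquad\vartheta=\frac{\alpha-\alpha_0}{\alpha_c-\alpha_0}.$$
Since $U_{\alpha_0}\lesssim\varepsilon^{rL}$ by Lemma 6.3, we get $2\lambda+1\ge rL+\vartheta k\alpha_c$. Letting $\alpha_0\to0$ gives $2\lambda+1\ge rL+k\alpha$. This proves (5.1). ∎

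## 7 Phase transition due to prior distribution hyperparameters

When $\alpha_c>0$, the leading coefficient of the free energy has a corner at $\alpha_c$. The posterior weights change at the same point.

**Corollary 7.1.** Under the hypotheses of Theorem 5.1, the posterior distribution of $-\log(a_1\cdots a_H)/\log n$ concentrates, in probability, at $(H-r)/2$ if $\alpha<\alpha_c$ and at $0$ if $\alpha>\alpha_c$.

*Proof.* The posterior mean of $(a_1\cdots a_H)^t$ is a constant times $Z_n(\alpha+t)/Z_n(\alpha)$. For small $|t|$, Lemma 6.1 and (5.1) show that this equals $n^{-t\lambda'(\alpha)+o_P(1)}$. Apply Markov's inequality with both signs of $t$. ∎

Thus above $\alpha_c$ every weight is $n^{-o(1)}$, and no component is emptied at a polynomial rate.

For $M\ge4$ the critical point is half the dimension of a component, as in [1, 7], however large $r$ is. For $M=3$ and $r\ge2$, within the scope of Theorem 5.1, it takes this value exactly when $H-r\le L-2$. Beyond that point it decreases, and it tends to the two-trial value $(L-r)/2$ as $H\to\infty$.

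The sets constructed in Lemmas 6.3 and 6.11 explain the four ranges. With $\varepsilon=n^{-1/2}$, they place the redundant components around one true component, at distances of order $n^{-1/4}$, $n^{-1/6}$, $n^{-1/8}$ and $1$ within the span of the true components. A wider spread gains prior volume for every redundant component, while the number of moments that must cancel stays fixed.

## 8 Conclusions

We determined the RLCT of multinomial mixtures with linearly independent true components for every $M\ge2$ and every Dirichlet hyperparameter, apart from finitely many model sizes for each $r\ge3$ when $M=3$. This gives the leading term of the free energy and the exact critical point for emptying redundant components.

Three questions remain. The constant $N_0(r)$ from our proof is large, and we do not know whether the proviso can be removed. We have not determined the multiplicity for three trials in general. Linearly dependent true components with few trials are not covered.
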